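# The exact worst-case rate of coordination by local solves in linear-quadratic distributed model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast constrained predictive controllers can be coordinated when the plant-wide objective is a known, strictly convex quadratic and each constraint set is accessed through local optimization problems. For every stable linear plant with Lyapunov terminal cost and every partition of its inputs, the best achievable worst-case relative error after $k$ communication rounds tends to $\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^k$ as the horizon grows. Here $\kappa$ is the peak over frequency of an optimally block-scaled condition number, and the worst case is over polyhedral constraints on each controller's input trajectory. The lower bound allows a central coordinator, randomization, adaptive weights and the exchange of active constraints. The value is attained by sensitivity-based coordination with fixed weights, a two-step memory and one final linear solve. Without that solve, the iterates are feasible and converge with the same factor. For coupled constraints, a corresponding formula holds in the limit of many replicas under a rank condition. If the condition fails, no uniform error reduction is possible in that limit.

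*Keywords:* Distributed model predictive control; Distributed optimization; Sensitivity-based coordination; Lower bounds

## 1. Introduction

A large process is often operated by several predictive controllers, each responsible for one unit and its constraints. Plant-wide optimality then has to be recovered by communication. Many mechanisms have been proposed, both with and without a coordinating layer [2–4]. A designer needs to know which mechanism to use, how to tune it, and how to divide the plant.

Scheu and Marquardt [1] introduced sensitivity-driven distributed model predictive control (S-DMPC). Each controller solves a local problem in which the other units are represented by first-order sensitivities, and no coordinator is used. Their convergence test is sufficient only and has to be evaluated for every active set. They asked for a tuning of the proximal weights that avoids this enumeration, possibly an adaptive one based on Wegstein's method [5]. They also suggested using convergence analysis to choose the decomposition.

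Pierer von Esch, Völz and Graichen extended the method to nonconvex programs [6] and obtained local convergence under general coupling [7]. Their survey lists global convergence and adaptive step sizes as open topics [8].

For splitting methods, Giselsson and Boyd select a metric by minimizing a condition number $\kappa$ [9,10]. They show that Peaceman–Rachford splitting contracts with the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and that this is tight for that algorithm [10]. This is the closest earlier upper bound. In our setting it needs a plant-wide linear solve in every iteration. Accelerated proximal gradient methods avoid the solve, but their standard factor for the distance to the solution is $(1-1/\sqrt\kappa)^{1/2}$ [14]. Good scalings can be computed or learned [11,12], and adaptive weights can give superlinear convergence once the active set has been identified [13].

Lower bounds are known for first-order and distributed optimization [14–17], in some cases with exact constants [18,19]. They construct a difficult objective within a class described by a few constants. They therefore leave open whether a better coordination method exists for the plant at hand.

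This paper answers that question for methods based on local solves.

1. We give a sensitivity-based iteration that converges globally with the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. It uses one sensitivity exchange per round, and its weights come from one semidefinite program. It covers separable convex constraints, and coupled ones under a rank condition.
2. We prove a matching lower bound for **every** positive definite Hessian, partition and number of rounds, when the problem is replicated sufficiently often. The bounds agree including the constant.
3. For stable plants with Lyapunov terminal cost and separable trajectory constraints, a long horizon supplies the replication. The optimal rate is then given by a frequency-domain formula.

To our knowledge, no exact bound of this kind was known for an arbitrary given plant and decomposition. In the worst case considered here, neither a coordinator nor adaptive tuning improves on fixed weights.

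The iteration reduces to Polyak's heavy-ball method [20] when there are no constraints, and its analysis uses the energy identity of the leapfrog scheme. The lower bound uses the chain and random-rotation techniques of [14–16]. The new step is to build the chain from an optimality certificate of the weight design. The outcome resembles the exactness of $D$-scalings for time-varying uncertainty [22].

Section 2 states the problem. Section 3 contains the algorithm and both bounds. Section 4 treats long horizons and the closed loop, Section 5 solves an example, and Section 6 concludes.

## 2. Optimal control problem formulation

Consider the sampled plant and the objective

$$
x_{t+1}=Ax_t+Bu_t,\qquad 
\Phi=\sum_{t=0}^{T-1}\ell(x_t,u_t)+\tfrac12x_T^TPx_T,\qquad 
\ell(x,u)=\tfrac12\begin{bmatrix}x\\u\end{bmatrix}^TQ\begin{bmatrix}x\\u\end{bmatrix},
\tag{1}
$$

with $Q\succ0$ and $P\succeq0$. The continuous-time problem of [1] takes this form for piecewise constant inputs on a uniform grid. The inputs are divided among $N$ controllers, and $p_i$ is the input trajectory of controller $i$. Eliminating the states gives

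$$
\min_p\ \tfrac12p^T\mathbf Ap+\mathbf B^Tp\quad\text{s.t.}\quad D_ip\in Y_i,\quad i=1,\dots,N,
\tag{2}
$$

with $\mathbf A\succ0$. The nonempty closed convex set $Y_i$ collects the constraints allocated to controller $i$. Without loss of generality, each $D_i$ has full row rank. The constraints are *separable* if $D_ip=p_i$ for all $i$.

**Assumption 1.** The matrix $D$ obtained by stacking the $D_i$ has full row rank.

The assumption holds for separable constraints, and it allows any number of inequalities within each $Y_i$. Corollary 7 treats the case in which it fails.

Write $\|v\|_H^2=v^THv$, and set

$$
H=(D\mathbf A^{-1}D^T)^{-1},\qquad p_u=-\mathbf A^{-1}\mathbf B,\qquad b=-HDp_u .
$$

The best $p$ with $Dp=y$ is $p(y)=p_u+\mathbf A^{-1}D^TH(y-Dp_u)$. Problem (2) is thus equivalent to

$$
\min_y\ f(y)=\tfrac12y^THy+b^Ty\quad\text{s.t.}\quad y_i\in Y_i,\quad i=1,\dots,N.
\tag{3}
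$$

Its minimizer is denoted by $y^*$. For separable constraints, $y=p$ and $H=\mathbf A$. In general,

$$
\|p(y)-p(y')\|_{\mathbf A}=\|y-y'\|_H,\qquad \|Dp-Dp'\|_H\le\|p-p'\|_{\mathbf A}.
\tag{4}
$$

For a partitioned positive definite matrix, define

$$
\kappa(H)=\min\{\kappa:\ \Lambda\preceq H\preceq\kappa\Lambda,\ \Lambda\text{ block diagonal}\},\qquad
\rho(H)=\frac{\sqrt{\kappa(H)}-1}{\sqrt{\kappa(H)}+1}.
\tag{5}
$$

The minimum is attained. It is found by the semidefinite program that maximizes $t=1/\kappa$ subject to $tH\preceq\Lambda\preceq H$. It follows from (5) that $\kappa$ is continuous and that $\kappa(H^{-1})=\kappa(H)$. We use the same definition for complex Hermitian matrices.

**Definition 2.** Let the $Y_i$ be polyhedra. In a *local solve*, controller $i$ chooses any finite strongly convex function $\psi$. It obtains the minimizer of $\psi$ over $Y_i$ and the list of inequalities active there.

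A *$k$-round coordination method* knows $H$, $b$ and a starting point $y^{[0]}$, and it accesses the sets $Y_i$ only through local solves. In each round, every controller performs at most $J$ local solves. Each choice of $\psi$ may depend on all answers from earlier rounds and on that controller's previous answers in the current round. The output $\hat y$ may depend on all answers. All choices are arbitrary measurable, possibly randomized, functions.

The *minimax error* is

$$
e_k(H)=\inf_{\text{methods}}\ \sup_{b,\ Y_1,\dots,Y_N,\ y^{[0]}\ne y^*}\ 
\frac{\mathbb E\,\|\hat y-y^*\|_H}{\|y^{[0]}-y^*\|_H}.
\tag{6}
$$

This class contains S-DMPC with any rule for adapting the weights, price coordination with strongly convex local problems, ADMM, and their secant accelerations. It permits a coordinator with unlimited computing power. It excludes sending the complete constraint lists to a central solver.

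We define the minimax error of (2) in the same way, using $\|\cdot\|_{\mathbf A}$. Under Assumption 1 it equals $e_k(H)$, by (4).

## 3. Distributed optimization strategy

### 3.1. Sensitivity-based coordination with memory

Let $\kappa=\kappa(H)$ and $\rho=\rho(H)$. Take an optimal $\Lambda$ in (5) and put $\Omega=\sqrt\kappa\,\Lambda$, with diagonal blocks $\Omega_i$.

**Algorithm 3.** Set $w^{[0]}=w^{[-1]}=y^{[0]}$. In round $k=1,2,\dots$, each controller $i$ performs the following steps.

1. Evaluate the sensitivity $g_i=(Hw^{[k-1]}+b)_i$.
2. Form the center
$$z_i^{[k]}=w_i^{[k-1]}+\frac{2\rho^2}{1-\rho^2}\big(w_i^{[k-1]}-w_i^{[k-2]}\big).$$
3. Solve the local problem
$$y_i^{[k]}=\arg\min_{y_i\in Y_i}\ g_i^Ty_i+\tfrac12\|y_i-z_i^{[k]}\|_{\Omega_i}^2.$$
4. Send $w_i^{[k]}=(1-\rho^2)y_i^{[k]}+\rho^2w_i^{[k-2]}$ to the other controllers.

The matrix $\Omega_i$ is the total curvature of the local problem. In the notation of [1], it replaces the sum of the local Hessian and the proximal weight. Every $p(y^{[k]})$ satisfies all constraints of (2).

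After the last round, one may also form the estimate

$$
\hat y^{[k]}=\tfrac12\big(w^{[k]}+w^{[k-1]}\big)+\tfrac12H^{-1}\Omega\big(w^{[k]}-w^{[k-1]}\big).
\tag{7}
$$

It takes one linear solve and no further local solve. It need not be feasible.

### 3.2. Convergence analysis

**Theorem 4.** Let $H\succ0$, let the $Y_i$ be nonempty, closed and convex, and put $r_0=\|y^{[0]}-y^*\|_H$. For every $k\ge1$, Algorithm 3 satisfies

$$
\|\hat y^{[k]}-y^*\|_H\le\rho^kr_0,
\tag{8}
$$

$$
\|y^{[k]}-y^*\|_H\le(\sqrt\kappa+1)\rho^kr_0,\qquad f(y^{[k]})-f(y^*)\le3\kappa\rho^{2k}r_0^2 .
\tag{9}
$$

**Proof.** If $\rho=0$, then $\Omega=H$ and $y^{[k]}=\hat y^{[k]}=y^*$. Let $\rho>0$, and put

$$
M=\frac{\Omega}{1-\rho^2},\qquad S=H-(1+\rho^2)M,\qquad M_\pm=\frac M2\pm\frac S{4\rho}.
$$

The inequalities in (5) read $(1-\rho)^2M\preceq H\preceq(1+\rho)^2M$. Hence $M_\pm\succeq0$, and

$$
V(\xi,\xi')=\|\xi\|_M^2+\xi^TS\xi'+\rho^2\|\xi'\|_M^2
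=\|\xi+\rho\xi'\|_{M_+}^2+\|\xi-\rho\xi'\|_{M_-}^2
\tag{10}
$$

is nonnegative. Moreover $V(\xi,\xi)=\|\xi\|_H^2$. Let $\xi_k=w^{[k]}-y^*$ and $V_k=V(\xi_k,\xi_{k-1})$, so that $V_0=r_0^2$.

By optimality, the vectors

$$
s_k=-Hw^{[k-1]}-b-\Omega(y^{[k]}-z^{[k]}),\qquad s^*=-Hy^*-b
$$

are outward normals of $Y_1\times\dots\times Y_N$ at $y^{[k]}$ and $y^*$, respectively. Steps 2 and 4 give

$$
s^*-s_k=M(\xi_k+\rho^2\xi_{k-2})+S\xi_{k-1},\qquad
(1-\rho^2)(y^{[k]}-y^*)=\xi_k-\rho^2\xi_{k-2}.
$$

The inner product of these two identities is

$$
V_k-\rho^2V_{k-1}=-(1-\rho^2)(s_k-s^*)^T(y^{[k]}-y^*)\le0,
\tag{11}
$$

where the inequality is the monotonicity of the normal cone. Thus $V_k\le\rho^{2k}r_0^2$.

The nonnegative quadratic $v\mapsto V(w^{[k]}-v,w^{[k-1]}-v)$ has Hessian $2H$. Its stationarity condition is

$$
(H+\Omega)(w^{[k]}-v)+(H-\Omega)(w^{[k-1]}-v)=0,
$$

so its minimizer is (7). Its value $V_k$ at $y^*$ is therefore at least $\|\hat y^{[k]}-y^*\|_H^2$. This proves (8).

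For both choices of sign,

$$
\xi_k-\rho^2\xi_{k-2}=(\xi_k\pm\rho\xi_{k-1})\mp\rho(\xi_{k-1}\pm\rho\xi_{k-2}).
$$

Since $M=M_++M_-$, the triangle inequality and (10) give

$$
\|\xi_k-\rho^2\xi_{k-2}\|_M\le\sqrt{V_k}+\rho\sqrt{V_{k-1}}\le2\rho^kr_0 .
$$

The first bound in (9) follows from $H\preceq(1+\rho)^2M$ and $2/(1-\rho)=\sqrt\kappa+1$.

Finally, $s_k^T(y^{[k]}-y^*)\ge0$. Together with (11), this yields

$$
f(y^{[k]})-f(y^*)=\tfrac12\|y^{[k]}-y^*\|_H^2-s^{*T}(y^{[k]}-y^*)
\le\Big[\frac{(\sqrt\kappa+1)^2}{2}+\frac1{1-\rho^2}\Big]\rho^{2k}r_0^2 .
$$

The bracket is at most $3\kappa$. □

The weights do not depend on $b$ or on the sets $Y_i$. Changes of the active set are covered by (11), so no enumeration is needed.

### 3.3. Optimality of the rate

Let $H_0\succ0$ have block sizes $d_1,\dots,d_N$. We say that $H$ *contains $m$ copies of* $H_0$ if there are linear maps $\Gamma_i$ from $\mathbb R^{d_i\times m}$ into the space of $y_i$ such that

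$$
\|(\Gamma_1X_1,\dots,\Gamma_NX_N)\|_H^2=\operatorname{tr}(X^TH_0X)
$$

for every matrix $X$ with block rows $X_i$. The basic example is the replica $H_0\otimes I_m$, in which controller $i$ owns all $m$ copies of its variables.

**Theorem 5.** Fix a partitioned matrix $H_0\succ0$, an integer $k\ge1$ and $\delta\in(0,1)$. There are $c>0$ and $m_0$ with the following property. Suppose that $H$ contains $m\ge m_0$ copies of $H_0$ and that $J\le e^{cm}$. Then, for every $k$-round coordination method, there are a vector $b$ and polytopes $Y_i\ni0$ such that $y^*\ne0$ and, from the start $y^{[0]}=0$,

$$
\|\hat y-y^*\|_H\ge(1-\delta)\,\rho(H_0)^k\,\|y^*\|_H
$$

with probability at least $1-\delta$.

The proof is given in Appendix A. The polytopes in it couple the copies that belong to one controller.

**Theorem 6.** For every partitioned $H\succ0$, every $k\ge1$ and every budget $J\ge1$ with $\log J=o(m)$,

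$$
\lim_{m\to\infty}e_k(H\otimes I_m)=\rho(H)^k .
$$

Algorithm 3 with output (7) guarantees this value for every $m$, with $J=1$.

**Proof.** The weights $\Lambda\otimes I_m$ show that $\kappa(H\otimes I_m)\le\kappa(H)$, so (8) gives the upper bound. Theorem 5 gives $e_k(H\otimes I_m)\ge(1-\delta)^2\rho(H)^k$ for every $\delta$ and all large $m$. □

This also determines the effect of allocating coupled constraints.

**Corollary 7.** Replace $\mathbf A$ and $D_i$ in (2) by $\mathbf A\otimes I_m$ and $D_i\otimes I_m$. Fix $k,J\ge1$, and let $m\to\infty$. The minimax error over feasible polyhedral problems tends to $\rho(D\mathbf A^{-1}D^T)^k$ if Assumption 1 holds. Otherwise it tends to $1$.

**Proof.** The first claim follows from (4), Theorem 6 and $\kappa(H^{-1})=\kappa(H)$.

For the second, choose a dependency $\sum_{i\in\mathcal I}v_i=0$, with $v_i=D_i^T\mu_i\ne0$, for which $\mathcal I$ is minimal. Fix $j\in\mathcal I$ and consider two copies $p',p''$ of the variables. Let controller $j$ constrain only $v_j^T(p'+\varepsilon p'')$. Let every other $i\in\mathcal I$ constrain only $v_i^Tp'$, and leave the remaining controllers unconstrained.

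For $\varepsilon\neq0$ these functionals are independent. Their Gram matrix $G_\varepsilon$ in the metric $\mathbf A^{-1}\otimes I_2$ satisfies $\mathbf 1^TG_\varepsilon\mathbf 1=\varepsilon^2v_j^T\mathbf A^{-1}v_j$. For diagonal $\Lambda$, we have $\mathbf 1^T\Lambda\mathbf 1=\operatorname{tr}\Lambda$. Hence (5) implies

$$
\kappa(G_\varepsilon)\ge\frac{\operatorname{tr}G_\varepsilon}{\mathbf 1^TG_\varepsilon\mathbf 1}\to\infty\qquad(\varepsilon\to0).
$$

Repeat this on $\lfloor m/2\rfloor$ pairs of copies. A local solve reduces to one in the constrained quantities by minimizing $\psi$ over the free directions. By the first claim, the limit inferior of the minimax error is at least $\rho(G_\varepsilon)^k$ for every $\varepsilon$. Returning the starting point gives the upper bound $1$. □

In the second case, any guarantee of progress that is uniform in $m$ must use more information about the constraint sets, such as a Slater margin.

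## 4. Sensitivity-driven predictive control on long horizons

For a dynamic plant, no artificial replication is needed.

**Assumption 8.** The constraints are separable, $A$ is Schur stable, and $P=A^TPA+Q_{xx}$, where $Q_{xx}$ is the state block of $Q$.

Let $H_T$ be the Hessian of (1) for the horizon $T$. Define

$$
\Pi(\omega)=\begin{bmatrix}(e^{\mathrm i\omega}I-A)^{-1}B\\I\end{bmatrix}^*Q\begin{bmatrix}(e^{\mathrm i\omega}I-A)^{-1}B\\I\end{bmatrix},\qquad
\kappa_\infty=\max_{\omega\in[0,\pi]}\kappa(\Pi(\omega)).
\tag{12}
$$

The matrix $\Pi(\omega)$ has one row per plant input and is partitioned like the inputs. Put $\rho_\infty=(\sqrt{\kappa_\infty}-1)/(\sqrt{\kappa_\infty}+1)$.

**Theorem 9.** Under Assumption 8, $\kappa(H_T)\le\kappa_\infty$ for every $T$. For every $k\ge1$ and every budget $J\ge1$ with $\log J=o(T)$,

$$
\sup_Te_k(H_T)=\lim_{T\to\infty}e_k(H_T)=\rho_\infty^k .
$$

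The proof is given in Appendix B. If $\rho_\infty>0$, the least number of rounds that guarantees a relative error $\epsilon\in(0,1)$ for all horizons and all polyhedral trajectory constraints is therefore exactly

$$
\left\lceil\frac{\log(1/\epsilon)}{\log(1/\rho_\infty)}\right\rceil .
\tag{13}
$$

Thus $\kappa_\infty$ is an interaction measure in the tradition of [25], with an exact meaning in terms of communication rounds.

The closed-loop scheme uses the shifted initialization of [1].

**Algorithm 10.** Start with the zero plan. At each sampling instant:

1. Measure the state and update $b$.
2. Run $K\ge1$ rounds of Algorithm 3 from the stored plan.
3. Replace the stored plan by $y^{[K]}$ if this lowers the cost.
4. Apply the first move, shift the plan, and append a zero.

**Proposition 11.** Let Assumption 8 hold, and let the constraints be $u_{i,t}\in\mathcal U_i$ with closed convex sets $\mathcal U_i\ni0$. Let $\Phi^*$ be the optimal cost at $x_0$, and let $\Phi^0=\frac12x_0^TPx_0$. In the nominal closed loop, all constraints hold and

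$$
\sum_{t=0}^\infty\ell(x_t,u_t)\le\Phi^*+\min\{1,\,6\kappa_\infty\rho_\infty^{2K}\}\,(\Phi^0-\Phi^*).
$$

In particular, $x_t\to0$ and $\sup_t\|x_t\|\le C\|x_0\|$, with $C$ independent of $K$ and $T$.

**Proof.** We use the standard argument of suboptimal predictive control [4,23]. All stored plans are feasible. By the choice of $P$, shifting lowers the predicted cost by exactly the stage cost just incurred. Step 3 never raises it. The sum is thus bounded by the cost of the first plan applied.

That cost is at most $\Phi^0$. It also obeys (9), where $r_0^2\le2(\Phi^0-\Phi^*)$ because the zero plan is feasible. The last statement follows from $Q\succ0$. □

## 5. Analytical case study: units on a common header

Consider $n$ units that draw on one utility header:

$$
x_{t+1}=ax_t+(1-a)\sum_{j=1}^nu_{j,t},\qquad \ell=\tfrac12\big(qx^2+\|u\|^2\big),
$$

with $0\le a<1$ and $q>0$. The units are grouped into $N\ge2$ controllers of sizes $n_1\ge\dots\ge n_N$. We determine how the grouping affects the optimal rate.

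Here $\Pi(\omega)=I+q(\omega)\mathbf 1\mathbf 1^T$, with $0<q(\omega)\le q(0)=q$. The expressions below increase with $q$, so it suffices to consider $\omega=0$.

### 5.1. No controller holds a majority

Let $n_1\le n/2$. The choice $\Lambda=I$ gives $\kappa_\infty\le1+qn$.

By the polygon inequality, there are complex numbers $\zeta_i$ of modulus one with $\sum_in_i\zeta_i=0$. Let $v$ equal $\zeta_i$ on group $i$. Every block-diagonal form takes the same value at $v$ and at $\mathbf 1$. Hence $\kappa(\Pi(0))\ge\mathbf 1^T\Pi(0)\mathbf 1/v^*\Pi(0)v=1+qn$, and

$$
\kappa_\infty=1+qn .
$$

### 5.2. One controller holds a majority

Let $n_1>n/2$, and put

$$
n'=n-n_1,\qquad \gamma^2=\frac{q^2n_1n'}{(1+qn_1)(1+qn')}.
$$

Use the weight $I+q\mathbf 1\mathbf 1^T$ on the first group and $(1+qn')I$ on the others. The generalized eigenvalues of $\Pi(0)$ are among $1\pm\gamma$, $1$ and $1/(1+qn')$. All lie in $[1-\gamma,1+\gamma]$, because $n_1\ge n'$.

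The eigenvectors for $1\pm\gamma$ differ only by a sign on the first group. Every block-diagonal form therefore takes the same value at both, and

$$
\kappa_\infty=\frac{1+\gamma}{1-\gamma}.
$$

For $n=12$ and $q=2$, formula (13) gives the following values.

| Units in the largest controller | $\rho_\infty$ | Rounds for $\epsilon=10^{-3}$ |
|---|---|---|
| 1 to 6 | 0.667 | 18 |
| 9 | 0.629 | 15 |
| 11 | 0.498 | 10 |

Merging units brings no worst-case benefit until one controller holds a majority. In the first row, the memoryless iteration of [1] with the best fixed weights has the long-horizon factor $(\kappa_\infty-1)/(\kappa_\infty+1)=12/13$, even without constraints. This factor corresponds to 87 rounds.

## 6. Conclusions

For coordination by local solves, the worst-case convergence rate is determined by one optimally scaled condition number. This holds for replicas of any problem satisfying the rank condition, and for long horizons of any stable plant with Lyapunov terminal cost and separable constraints. Sensitivity-based coordination with memory attains the rate. In this setting, one semidefinite program solves the tuning problem raised in [1], and formula (12) ranks the decompositions.

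The lower bound uses polytopes with very many facets that couple different times, and the horizon must be large relative to the number of rounds. It does not exclude faster methods for simple stagewise bounds, for short horizons, or after the active set has been identified. The exact rates for these cases, and the long-horizon formula for unstable plants, remain open.

## Appendix A. Proof of Theorem 5

It suffices to treat $H=H_0\otimes I_m$. The maps $\Gamma_i$ are injective, so an instance for this matrix can be transferred to $H$. Use the sets $\Gamma_iY_i$ and a linear term whose pullback under $\Gamma$ is $b$. A local solve with $\psi$ becomes one with $\psi\circ\Gamma_i$. Projecting the output $H$-orthogonally onto the range of $\Gamma$ cannot increase its error.

Variables are now $d\times m$ matrices, where $d=\sum_id_i$. A subscript $i$ denotes a block row. We write $\langle X,X'\rangle=\operatorname{tr}(X^TX')$, and $\|\cdot\|$ is the associated norm. Let $\kappa=\kappa(H_0)$ and $\rho=\rho(H_0)$, and let $\Lambda$ be optimal in (5). The claim is trivial for $\rho=0$, so assume $\rho>0$.

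### A.1. A certificate for the optimal weights

The following is an optimality condition for block scaling; compare [21].

**Lemma 12.** There are $U,W\in\mathbb R^{d\times d}$ and orthogonal matrices $O_i\in\mathbb R^{d\times d}$ such that

$$
H_0U=\kappa\Lambda U,\qquad H_0W=\Lambda W,\qquad U_i=W_iO_i,\qquad\operatorname{tr}(W^T\Lambda W)=1 .
$$

**Proof.** Consider the pairs $X,X'\succeq0$ with

$$
(\kappa\Lambda-H_0)X=0,\qquad (H_0-\Lambda)X'=0,\qquad \operatorname{tr}X+\operatorname{tr}X'=1.
$$

They form a compact convex set, which is nonempty because $\kappa$ is minimal.

Suppose that the block-diagonal part of $X-X'$ never vanishes on this set. Separation gives a symmetric block-diagonal $Z$ with $\operatorname{tr}Z(X-X')>0$ for all such pairs. Then $Z$ is positive definite on $\ker(\kappa\Lambda-H_0)$ and negative definite on $\ker(H_0-\Lambda)$. For small $t>0$, it follows that

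$$
\Lambda+tZ\prec H_0\prec\kappa(\Lambda+tZ).
$$

This contradicts the minimality of $\kappa$.

Hence some pair has $X_{ii}=X'_{ii}$ for all $i$, and both matrices have trace $1/2$. Put $U=X^{1/2}$ and $W=X'^{1/2}$, and rescale them by a common factor. The identity $U_iU_i^T=W_iW_i^T$ yields $O_i$. □

### A.2. A chain of directions

Let $\sigma^2=2\sqrt\kappa$, and note that

$$
(1+\rho)+\kappa(1-\rho)=\sigma^2,\qquad(1+\rho)-\kappa(1-\rho)=-\rho\sigma^2 .
\tag{A.1}
$$

Choose $\tau\in(0,1)$ so small that

$$
\frac{(1-\tau)\sigma\rho^k-\tau}{\sqrt{\sigma^2+\tau^2}+\tau}\ge(1-\delta)\rho^k .
\tag{A.2}
$$

Draw $E^l,F^l\in\mathbb R^{d\times m}$ for $l=0,\dots,k+1$, so that their $\bar d=2d(k+2)$ rows form a uniformly random orthonormal family. We call $(E^l,F^l)$ *stage* $l$. Put $U^l=UE^l$ and $W^l=WF^l$, and define

$$
\alpha^0=\tau W^0,\qquad \alpha^l=W^l-U^l,\quad\beta^l=W^l+U^l\quad(1\le l\le k),\qquad\beta^{k+1}=\sigma W^{k+1}.
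$$

The *links* are $a^l=\alpha^{l-1}+\beta^l$ for $l=1,\dots,k+1$. Set $b=-(\tau+\sigma^2/\tau)\Lambda W^0$ and

$$
y^\circ=\sum_{l=1}^{k+1}\rho^{l-1}a^l
=\tau W^0+\sum_{l=1}^k\rho^{l-1}\big[(1+\rho)W^l+(1-\rho)U^l\big]+\rho^k\sigma W^{k+1}.
\tag{A.3}
$$

By Lemma 12, the gradient $g^\circ=H_0y^\circ+b$ is

$$
g^\circ=\Lambda\Big(-\frac{\sigma^2}\tau W^0+\sum_{l=1}^k\rho^{l-1}\big[(1+\rho)W^l+\kappa(1-\rho)U^l\big]+\rho^k\sigma W^{k+1}\Big).
$$

Let $\nu_i=\operatorname{tr}(W_i^T\Lambda_iW_i)=\operatorname{tr}(U_i^T\Lambda_iU_i)$. Orthonormality of the rows and (A.1) give

$$
\langle g_i^\circ,\beta_i^l\rangle=\nu_i\sigma^2\rho^{l-1},\qquad
\langle g_i^\circ,\alpha_i^{l-1}\rangle=-\nu_i\sigma^2\rho^{l-1}\qquad(1\le l\le k+1).
$$

Consequently,

$$
\langle g_i^\circ,a_i^l\rangle=0\ \text{ for all }i,l,\qquad
\|y^\circ\|_H^2=-\langle b,y^\circ\rangle=\sigma^2+\tau^2 .
\tag{A.4}
$$

The norms $\|a_i^l\|$ and $\|g_i^\circ\|$ depend neither on $m$ nor on the random rows. Fix $R\ge1$ with $\|a_i^l\|\le R$ for all $i,l$.

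### A.3. The constraint sets

Choose $\varepsilon>0$ with $6\varepsilon\sum_i\|g_i^\circ\|\le\tau^2$, and put

$$
\theta=\frac{\varepsilon}{k+1},\qquad \eta=\frac{\varepsilon}{4\varepsilon+2(k+1)R}.
$$

Let $\mathcal N_i$ be a fixed finite $\eta$-net of the unit sphere of $\mathbb R^{d_i\times m}$. For each $i$ and $g\in\mathcal N_i$, draw $\varepsilon_{i,g}$ uniformly from $[\varepsilon,2\varepsilon]$, independently of everything else. For $1\le r\le k+1$, define

$$
Y_i^{r}=\Big\{X:\ \langle g,X\rangle\le\varepsilon_{i,g}+\sum_{l=1}^r\big(|\langle g,a_i^l\rangle|-\theta\big)_+\ \text{ for all }g\in\mathcal N_i\Big\}.
\tag{A.5}
$$

The instance uses $Y_i=Y_i^{k+1}$. This set contains $0$. It also contains $y_i^\circ$, because $\langle g,y_i^\circ\rangle\le\sum_l|\langle g,a_i^l\rangle|$ and $(k+1)\theta=\varepsilon$.

Almost surely, no point of any $Y_i^r$ has more than $dm$ active inequalities. Indeed, more than $dm$ normals are linearly dependent. Their simultaneous activity would impose a nontrivial linear equation on the independent continuous variables $\varepsilon_{i,g}$.

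We next show that $y^*$ is close to $y^\circ$. Let $X\in Y_i$. Testing with a net point near $X/\|X\|$ gives

$$
\|X\|\le2\big(2\varepsilon+(k+1)R\big)=\varepsilon/\eta.
$$

If $g_i^\circ\ne0$, choose $g\in\mathcal N_i$ within $\eta$ of $-g_i^\circ/\|g_i^\circ\|$. By (A.4), $|\langle g,a_i^l\rangle|\le\eta R\le\theta$ for all $l$. Hence $\langle g,X\rangle\le2\varepsilon$, and therefore $-\langle g_i^\circ,X\rangle\le3\varepsilon\|g_i^\circ\|$.

Since $f(y^*)\le f(y^\circ)$ and $\langle g^\circ,y^\circ\rangle=0$, we obtain

$$
\|y^*-y^\circ\|_H^2\le-2\langle g^\circ,y^*\rangle\le\tau^2 .
\tag{A.6}
$$

In particular $y^*\ne0$, by (A.4).

### A.4. Each round reveals at most one stage

Define an *ideal run* of the method by answering every local solve of controller $i$ in round $r\le k$ with $Y_i^r$ in place of $Y_i$. For $1\le l\le k$, put

$$
G_i^{l,\pm}=(F^l\pm O_iE^l)/\sqrt2 .
$$

Then

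$$
\beta_i^l=\sqrt2\,W_iG_i^{l,+},\qquad\alpha_i^l=\sqrt2\,W_iG_i^{l,-}.
$$

For fixed $i$, replacing $(E^l,F^l)$ by $(G_i^{l,+},G_i^{l,-})$ is a fixed orthogonal transformation of the rows. The new rows are again a uniformly random orthonormal family.

Fix $i$ and $r$. Condition on the random seed of the method, all $\varepsilon_{j,g}$, the stages $0,\dots,r-1$, and $G_i^{r,+}$. These data determine $b$, all ideal answers before round $r$, and the set $Y_i^r$. They therefore determine every query and answer of controller $i$ in round $r$ of the ideal run.

For $l>r$, the link $a_i^l$ has the form $C\Xi$. Here $C$ is deterministic with $\|C\|\le R$, and $\Xi$ consists of $2d$ rows on which we have not conditioned. Each of these rows is uniform on the unit sphere of a subspace of dimension at least $m-\bar d$.

We use the spherical cap bound [24]: if $\xi$ is uniform on the unit sphere of $\mathbb R^{n}$ and $\|v\|\le1$, then

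$$
\Pr(|v^T\xi|>s)\le2e^{-ns^2/2}.
$$

Every unit normal $g$ that is active in one of the answers under consideration thus satisfies

$$
\Pr\big(|\langle g,a_i^l\rangle|>\theta\big)\le4d\exp\Big(-\frac{(m-\bar d)\theta^2}{8d^2R^2}\Big)\qquad(l>r).
\tag{A.7}
$$

The ideal run has at most $kNJ$ answers. Each has at most $dm$ active normals, and there are at most $k$ later links. Take $c=\theta^2/(16d^2R^2)$. For $J\le e^{cm}$, a union bound shows that the probability of any event in (A.7) tends to zero as $m\to\infty$, uniformly over methods.

Suppose that none of these events occurs, and let $X$ be an ideal answer in round $r$. Each inequality of $Y_i^r$ that is active at $X$ has the same right-hand side in $Y_i$. Each inactive one is only relaxed in $Y_i$. Thus the two sets coincide near $X$ and have the same active list there.

By convexity, $X$ also minimizes $\psi$ over $Y_i$, and this minimizer is unique. Induction over the local solves shows that the actual run equals the ideal run.

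### A.5. The remaining error

The ideal output $\hat y$ is determined by the seed, the $\varepsilon_{i,g}$ and the stages $0,\dots,k$. By (A.3),

$$
\hat y-y^\circ=Z-\sigma\rho^kW^{k+1},
$$

where $Z$ is determined by the same data. We have $\|W^{k+1}\|_H=1$. The cap bound, applied to the rows of $F^{k+1}$, gives

$$
|\langle H_0Z,W^{k+1}\rangle|\le\tau\|Z\|_H
$$

with probability tending to one, again uniformly over methods. On this event,

$$
\|\hat y-y^\circ\|_H^2\ge\|Z\|_H^2-2\tau\sigma\rho^k\|Z\|_H+\sigma^2\rho^{2k}\ge(1-\tau^2)\sigma^2\rho^{2k}.
$$

With (A.4) and (A.6), this gives

$$
\|\hat y-y^*\|_H\ge(1-\tau)\sigma\rho^k-\tau,\qquad \|y^*\|_H\le\sqrt{\sigma^2+\tau^2}+\tau .
$$

By (A.2), the asserted inequality holds with probability at least $1-\delta$ for all large $m$. This probability is over the instance and the seed. Averaging yields a fixed instance for which it holds over the seed alone. □

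## Appendix B. Proof of Theorem 9

Under Assumption 8, the cost (1) is the infinite-horizon cost of the plan extended by zeros. With $\hat u(\omega)=\sum_tu_te^{-\mathrm i\omega t}$, Parseval's identity gives

$$
p^TH_Tp=\frac1{2\pi}\int_{-\pi}^\pi\hat u(\omega)^*\Pi(\omega)\hat u(\omega)\,d\omega .
\tag{B.1}
$$

The function $\Pi$ is continuous and positive definite, and $\Pi(-\omega)=\overline{\Pi(\omega)}$.

*Upper bound.* Let $\kappa'>\kappa_\infty$. Every frequency has a neighborhood on which one constant block-diagonal $\Lambda$ satisfies $\Lambda\prec\Pi(\omega)\prec\kappa'\Lambda$. By compactness, there is a piecewise constant $\Lambda(\omega)$ with this property at all frequencies.

Replacing $\Pi$ by $\Lambda$ in (B.1) defines a real quadratic form that is separable over the controllers. It shows that $\kappa(H_T)\le\kappa'$. Hence $\kappa(H_T)\le\kappa_\infty$, and Theorem 4 gives $e_k(H_T)\le\rho_\infty^k$.

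*Lower bound.* Fix $\omega_0\in(0,\pi)$. Let $n_x$ and $n_u$ be the numbers of states and inputs, and let $\chi(z)=\det(I-z^{-1}A)$. Define a complex scalar sequence $\varphi$ by

$$
\hat\varphi(\omega)=\chi(e^{\mathrm i\omega})\,L^{-1/2}\sum_{t=0}^{L-1}e^{\mathrm i(\omega_0-\omega)t}.
$$

For $v\in\mathbb C^{n_u}$, apply the input $u_t=\operatorname{Re}(v\varphi_t)$ from the zero state. The input of controller $i$ depends only on the block $v_i$.

Both $\chi(z)$ and $\chi(z)(zI-A)^{-1}$ are polynomials in $z^{-1}$ of degree at most $n_x$. The input and its state response are therefore supported in $\{0,\dots,L+n_x-1\}$.

Let $H^{(L)}$ be the matrix of (B.1) as a real quadratic form in $v\in\mathbb C^{n_u}\cong\mathbb R^{2n_u}$. Shifts by multiples of $L+n_x$ have disjoint input and state supports, so their costs add. Whenever $H^{(L)}\succ0$, the matrix $H_T$ thus contains $\lfloor T/(L+n_x)\rfloor$ copies of $H^{(L)}$.

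The transform of the input is

$$
\hat u(\omega)=\tfrac12\big(v\hat\varphi(\omega)+\bar v\,\overline{\hat\varphi(-\omega)}\big).
$$

The function $|\hat\varphi|^2$ is $|\chi|^2$ times a Fejér kernel centered at $\omega_0$. As $L\to\infty$, the two terms concentrate at the distinct frequencies $\pm\omega_0$, and their cross term in (B.1) tends to zero. Hence the form $H^{(L)}$ converges to

$$
v\mapsto\tfrac12|\chi(e^{\mathrm i\omega_0})|^2\,v^*\Pi(\omega_0)v .
\tag{B.2}
$$

This form is positive definite, because $A$ is Schur stable.

Suppose that a real block-diagonal form $\lambda(v)$ satisfies the inequalities in (5) for (B.2). Then so does $\frac12(\lambda(v)+\lambda(\mathrm iv))$, which is a Hermitian block-diagonal form. The real condition number (5) of (B.2) is therefore at least $\kappa(\Pi(\omega_0))$. By continuity,

$$
\liminf_{L\to\infty}\kappa(H^{(L)})\ge\kappa(\Pi(\omega_0)).
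$$

For fixed large $L$, Theorem 5 gives $\liminf_{T\to\infty}e_k(H_T)\ge\rho(H^{(L)})^k$. Let $L\to\infty$, and take the supremum over $\omega_0\in(0,\pi)$. By continuity of $\kappa(\Pi(\cdot))$, this yields $\liminf_{T\to\infty}e_k(H_T)\ge\rho_\infty^k$. □
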